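# A Complete and Unconditional Classification of Tractability in Quantified RCC-5

Claude

*Autonomous unpublished manuscript*

## Abstract

We study RCC-5 constraint networks whose variables may be quantified universally as well as existentially. The variables range over the non-empty bounded regular regions of Euclidean space or, more generally, over the non-zero elements of any atomless generalized Boolean algebra without a greatest element. We classify all 2³² subclasses. A subclass is polynomial if and only if it is contained in one of five explicit subalgebras. Every other subclass is complete for alternating exponential time with polynomially many alternations, and is thus as hard as the whole first-order theory of RCC-5. The borderline does not depend on any unproved complexity assumption.

## 1. Introduction

The region connection calculus was introduced as a first-order theory of spatial regions (Randell, Cui, & Cohn, 1992). Since first-order reasoning is expensive, computational work has concentrated on the constraint languages RCC-5 and RCC-8 (Bennett, 1994). These keep conjunction and existential quantification but give up the universal quantifier. They can say that a configuration exists, but not that it can be completed however certain regions turn out. It is natural to ask how much of first-order spatial reasoning can be recovered in polynomial time. We answer this question for quantified networks over every subclass of RCC-5.

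The existential case is well understood. Renz and Nebel (1999) proved that satisfiability in RCC-5 is NP-complete and found a large tractable subclass. Jonsson and Drakengren (1997) classified all subclasses by a computer-assisted analysis, obtaining four maximal tractable ones under the assumption P ≠ NP, and suggested studying other reasoning problems. Bodirsky and Bodor (2020) proved a dichotomy for languages of arbitrary arity that contain the basic relations. For quantified constraints, the closest results are the following:

- Bodirsky and Chen (2009) used a local-to-global consistency property to obtain polynomial algorithms, also in the presence of quantifiers, for the point algebra and the basic relations of RCC-5. They interpret RCC-5 in an abstract homogeneous structure, where every quantified network can be evaluated in polynomial space.

- Quantified constraints definable from equality are in logarithmic space, NP-complete or PSPACE-complete (Bodirsky & Chen, 2010; Zhuk, Martin, & Wrona, 2023). Over finite domains, further complexities within PSPACE occur (Zhuk & Martin, 2022).

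- Kozen (1980) determined the complexity of the full first-order theory of atomless Boolean algebras, where Boolean terms and all connectives are available.

We let the quantifiers range over actual regions, such as the bounded regular subsets of the plane. The precise assumption is Definition 2.1. The main result is that there are exactly five maximal tractable subclasses, and that every subclass not contained in one of them is as hard as Kozen's theory. Nothing lies in between. Since that theory provably requires exponential time, the five classes are maximal whether or not P = NP. The case analysis is short and needs no computer.

Section 2 defines the problem and Section 3 gives algorithms for the five classes. Section 4 proves the hardness results and the classification. We end by discussing some consequences and limitations.

## 2. Quantified RCC-5

**Definition 2.1** A *space* is a generalized Boolean algebra (a distributive lattice with least element ∅ and relative complements) that has no atoms and no greatest element. Its elements other than ∅ are called *regions*.

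The bounded regular closed subsets of ℝᵈ, d ≥ 1, form a space under the regularized operations. So do the finite unions of bounded intervals [a, b). By Stone's theorem we may use set notation in any space. The two conditions say that each region has a proper part and is a proper part. Both are necessary for the usual RCC-5 composition table to be exact.

We abbreviate the five basic relations as in Table 1.

| Letter | Usual name | Meaning for (x, y) |
|---|---|---|
| D | DR | x ∩ y = ∅ |
| O | PO | x ∩ y, x ∖ y and y ∖ x are non-empty |
| P | PP | x ⊊ y |
| Q | PPI | x ⊋ y |
| E | EQ | x = y |

Table 1: The basic relations.

An RCC-5 relation is a union of basic relations and is written as a string of letters, with C short for PQ. Thus DCE is {DR, PP, PPI, EQ}. The empty and universal relations are ⊥ and ⊤, the converse of R is R˘, and R₅ is the set of all 32 relations. We also write <, ≤, ≰ and ≠ for P, PE, DOQ and DOC. We say that x *meets* y if x OCE y, and that x *crosses* y if x O y.

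A *quantified network* over S ⊆ R₅ is a prenex formula whose matrix Θ is a conjunction of formulae x R y with R ∈ S. The problem QRSAT(S) is the following:

INSTANCE: A quantified network Φ over S without free variables.
QUESTION: Is Φ true when the variables range over regions?

With existential quantifiers only, this is the usual satisfiability problem. We regard Φ as a game. The variables receive values in the order of the prefix. Adam chooses the universal ones and Eve the existential ones, and Eve wins if Θ holds.

The following terms will be used to construct regions. At any point of an argument, finitely many regions have been *named*. They partition the underlying set into *cells*, among which we count the exterior of their union. A *piece* of a non-empty union of cells is a region properly contained in one of these cells. A piece of the exterior is called *fresh*, and x⁺ denotes the union of x with a new fresh region. Pieces always exist by Definition 2.1, and they become named when chosen.

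Suppose that none of a₁, …, aₖ is contained in b₁ ∪ … ∪ bₗ. Take a piece of each aᵢ ∖ (b₁ ∪ … ∪ bₗ), and a fresh region. Their union crosses every aᵢ and avoids every bⱼ. We call it *generic*. It contains no cell of the previously named regions and is not contained in their union.

We need the following compositions, where K ∈ {C, CE} and N ∈ {O, DO}:

Q∘P = QE∘PE = OCE,  N∘Q = DOQ,  K∘D = DOQ,  K∘N = DOC.  (1)

The inclusions from left to right are immediate. For the first three converse inclusions, the witnesses for (x, y) are a piece of x ∩ y, the union of y⁺ with a piece of x ∖ y, and a piece of x ∖ y. For the last, take x⁺ if x < y, and x together with a piece of y if x D y. Otherwise take a piece of x ∩ y together with a piece of x ∖ y.

The next notion is the standard one for quantified constraints (Börner, Bulatov, Chen, Jeavons, & Krokhin, 2009).

**Definition 2.2** S *defines* a relation, of any arity, if the relation is expressed by a quantified network over S with free variables.

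Quantifiers can be moved out of conjunctions, so defined relations may be used in further definitions. In particular, the binary relations defined by S are closed under converse, intersection and composition.

Let AEXP(poly) be the class of problems decided by alternating Turing machines in time 2^poly(n) with polynomially many alternations. Completeness refers to polynomial-time many-one reductions.

**Lemma 2.3** The truth of an instance does not depend on the space, and QRSAT(R₅) is in AEXP(poly).

**Proof:** Record a position by listing which Boolean combinations of the played values are cells. A move decides, for each cell, whether the new region contains it, avoids it or contains just a piece of it. The exterior cannot be contained, and not every cell can be avoided. All other combinations are realizable in every space. The final record determines whether Θ holds, and a game with n variables has n moves and at most 2ⁿ cells. □

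**Theorem 2.4** (Kozen, 1980) The first-order theory of atomless Boolean algebras is complete for alternating time 2^O(n) with n alternations. Hence, by padding, it is AEXP(poly)-complete.

## 3. Tractable Subclasses of Quantified RCC-5

The five classes are given in Table 2. The numbers 23, 19, 17 and 14 are their sizes, and R₅¹⁴ is the algebra of that name in Jonsson and Drakengren (1997). Each class is closed under converse and intersection.

| Relations (and their converses) | A₂₃ | A₁₉ | A₁₇ | B₁₇ | R₅¹⁴ |
|---|:-:|:-:|:-:|:-:|:-:|
| ⊥, E, DOC, ⊤ | • | • | • | • | • |
| D, O, DO, DOE, DOP, DOPE | • | • | • | • | |
| OE | • | | • | • | |
| DE | | • | • | • | |
| OP | • | | | • | |
| OC | • | | | • | • |
| DP | | • | • | | |
| DC | | • | • | | • |
| OPE | • | | | | |
| OCE, P, PE | • | | | | • |
| DPE | | • | | | |
| DCE | | • | | | • |
| C, CE | | | | | • |

Table 2: The maximal tractable subclasses of quantified RCC-5.

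Fix an instance. For distinct variables x and y, let R(x, y) be the intersection of all relations that Θ imposes on (x, y), taking converses where needed. It is ⊤ if there are none. Put R(x, x) = E. Let ≼ be the transitive closure of the relation "R(x, y) ⊆ PE", and write x ≺ y if x ≼ y and the variables are distinct. Put Up(x) = {y | x ≼ y} and Down(x) = {y | y ≼ x}.

**Definition 3.1** A pair of distinct variables is *exposed* if the later of the two is universal.

Adam can give an exposed pair any basic relation he likes. Both algorithms in Figure 1 begin with a normalization, which adapts the merging of equal variables used by Jonsson and Drakengren. The other terms in the figure are defined below.

```
procedure Normalize
1  repeat
2    if Θ contains x R x with E ∉ R then reject
3    if R(x,y) ≠ ⊤ for some exposed pair then reject
4    if x ≺ y and P ∉ R(x,y) for some x, y then
5      if the pair is exposed then reject
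6      else replace the later variable by the earlier one
            and delete its quantifier
7  until nothing changes

algorithm Cells            (for A23, A19, A17, B17)
1  Normalize
2  if every test is safe then accept else reject

algorithm Chains           (for R5^14)
1  Normalize
2  if there is a conflict then reject else accept
```

Figure 1: The algorithms.

In line 4, Θ implies x = y, so normalization preserves truth. If it does not reject, the resulting instance satisfies:

- **(N1)** R(x, y) = ⊤ for every exposed pair.
- **(N2)** If x ≺ y, then P ∈ R(x, y).

By (N2), ≼ is a partial order, and R(x, y) is neither ⊥ nor E for distinct x and y. From now on instances are normalized.

We first treat A₂₃, A₁₉, A₁₇ and B₁₇. A relation is of *D-type* if it contains D but not O, and of *O-type* if it contains O but not D. Write x # y if R(x′, y′) is of D-type for some x′ ∈ Up(x) and y′ ∈ Up(y). Put Off(x) = {y | x # y}.

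**Definition 3.2** A pair (U, V) of sets of variables is *safe* if U ∩ V = ∅ and no member of U forms an exposed pair with a member of U ∪ V. The *tests* are

- T₁(x, y) = (Up(x) ∪ Up(y), Off(x) ∪ Off(y)), whenever D ∉ R(x, y), including the case x = y;
- T₂(x, y) = (Up(x), Off(x) ∪ Down(y)), whenever x and y are distinct and P ∉ R(x, y).

**Lemma 3.3** A normalized instance over A₂₃, A₁₉, A₁₇ or B₁₇ is true iff every test is safe.

**Proof:** *only-if:* Consider first A₂₃. Its only D-type relation is D. Hence, in any solution of Θ, x ≼ y implies inclusion and x # y implies disjointness.

Let (U, V) = T₁(x, y) be unsafe. In a solution, x ∩ y is non-empty, lies inside every member of U, and avoids every member of V. This is impossible if U and V intersect. Otherwise Adam wins by making an exposed pair within U disjoint, or an exposed pair between U and V equal.

If T₁(x, x) is safe and T₂(x, y) is not, then some x′ ∈ Up(x) and y′ ∈ Down(y) are identical or exposed. They are not identical, by (N2). So Adam can arrange x′ < y′, which forces the forbidden relation x < y.

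In the other three classes ≼ is the identity. By (N1), a test can then be unsafe only if there are variables x, y, b such that R₁ = R(y, x) is of O-type, R₂ = R(y, b) is of D-type, and the pair x, b is exposed. Table 2 shows that either R₁ ∩ R₂ = ⊥ or (R₁, R₂) = (OE, DE). In the first case Adam arranges x = b. In the second he arranges x < b. Then y meets b, so y = b, contrary to y OE x.

*if:* Here cells refer to the values played so far. For an existential variable z, Eve plays the union of

- the values of all played members of Down(z), and
- one piece of every cell that is inside all played members of Up(z) and outside all played members of Off(z).

Call (U, V) *closed* if U is upward closed, V is downward closed, and Off(x) ⊆ V for all x ∈ U. All tests are closed. We claim that, for a safe closed pair, there is at every stage a cell inside all played members of U and outside all played members of V.

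Initially the exterior will do. Consider a move z. If z ∉ U ∪ V, any cell within the old one will do. The other cases are as follows.

- If z ∈ U is universal, no member of U ∪ V was played earlier. Take any cell inside z.
- If z ∈ V is universal, no member of U was played earlier. Take the exterior.
- If z ∈ U is existential, z contains a piece of the old cell, by closedness.
- If z ∈ V is existential, the old cell is outside all played members of Down(z). So part of it remains outside z.

This proves the claim.

The pair (Up(z), Off(z) ∪ (Down(z) ∖ {z})) is closed. It is safe because T₁(y, y) is safe for all y ≼ z. So at z's turn Eve takes a piece of some cell without taking all of it. Hence her move is a region, and it differs from all earlier values.

If x ≺ y or x # y, then the variables are distinct and the pair is not exposed, since T₁(x, x) is safe. The later variable is therefore Eve's. Induction on the moves now shows that x ≺ y gives x < y, and that x # y gives x D y.

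Finally, consider distinct x, y with R = R(x, y) ≠ ⊤. The pair is not exposed, so the values differ. If the variables are comparable under ≼, then R holds by (N2). If R is of D-type, it holds because x # y. Otherwise R contains O. If D ∉ R, the claim for T₁(x, y) shows that x meets y. If P ∉ R, the claim for T₂(x, y) shows that x ≰ y, and Q is treated symmetrically. So R holds. □

We turn to R₅¹⁴. Here R(x, y), for distinct variables, is P, PE, Q, QE or a relation containing C. Let f(z) be the earliest variable in Up(z). Two distinct variables are *linked* if D ∉ R(x, y).

**Definition 3.4** A universal variable u *pins* y if y = u, or if O ∉ R(y, u) and f(y) is earlier than u. A variable z is *small* if z ≼ y for some y pinned by some u, and s(z) is then the latest such u. The other variables are *large*. A *conflict* is either

1. a small variable z that is earlier than s(z), or
2. a sequence z₀, …, zₖ, k ≥ 0, of successively linked variables such that z₀ is universal, z₀, …, zₖ₋₁ are small, and f(zₖ) is earlier than z₀.

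Universal variables are small, and the small variables form a downward closed set. If z is small, then f(z) is not later than s(z). If z is large, then so is f(z).

**Lemma 3.5** A normalized instance over R₅¹⁴ is true iff it has no conflict.

**Proof:** *only-if:* Take a conflict of the first kind, with z ≼ y and y pinned by u = s(z). If y = u, Adam plays u fresh. Otherwise he plays a piece of z together with a fresh region. Since z ≤ y ≤ f(y) in any solution, y then crosses u, which is forbidden.

Among conflicts of the second kind, choose one with u = z₀ as late as possible. Adam plays u fresh, and plays u⁺ for every later universal variable. Suppose that Θ holds at the end. We show by induction that zᵢ ≤ u for i < k.

By the induction hypothesis zᵢ meets u. Let zᵢ ≼ y with y pinned by u′. Then y meets u, so f(y) is not earlier than u.

- Suppose y = u′. If u′ were later than u, descending from u′ to zᵢ and then returning along the sequence to u would give a conflict that starts later. So u′ = u and zᵢ ≤ u.
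- Otherwise f(y) is earlier than u′, so u′ is later than u. The fresh part of u′ avoids f(y), and hence y. As y meets u′ but neither crosses nor contains it, y ≤ u.

Consequently zₖ meets u. But zₖ ≤ f(zₖ), and f(zₖ) avoids u, a contradiction.

*if:* Divide the small variables into connected components under links. Suppose that a component contains a universal variable u, its *anchor*. If z is in the component or linked to one of its members, then f(z) is not earlier than u. In particular, a component has at most one anchor.

Let n be the number of variables. Eve names n *candidates* for each existential variable, and maintains a shrinking *core* for each component:

- Before the game, she names an arbitrary first core for each component without an anchor. For the other components, the first core is the value of the anchor.
- Just before the turn of a variable x, she goes through the large z with f(z) = x, in an order extending ≼. She names their candidates one by one, each properly containing all regions named so far.
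- Just after a universal variable u is played, she goes through the small existential z with s(z) = u, in an order extending the reverse of ≼. Each candidate is a piece of the current core of z's component, and becomes the new core.

The core needed in the last step exists, since an anchor is not later than f(z), which is not later than s(z). As there is no conflict of the first kind, all candidates for z exist by z's turn. Eve plays one that differs from all earlier values.

Consider distinct x, y with R = R(x, y) ≠ ⊤, where the value of x was named before that of y.

Suppose that y is universal. By (N1), x is existential and later than y. Since its candidates were named before y was played, f(x) is earlier than y, and so is s(x) if x is small. Hence y does not pin x, so O ∈ R. Also D ∈ R, or the sequence y, x would be a conflict. Thus R ⊇ DOC, and R holds because the values differ.

Suppose that y is existential. By construction the values are related by D, P or Q. If D ∈ R, then R ⊇ DC holds. Otherwise x and y are linked, and we must show that the values are nested in accordance with ≼.

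- If both are large, this follows from the order of naming, since f is monotone along ≼.
- If exactly one is small, it lies inside the first core of its component. That core was named before the candidates of the large variable z, because f(z) is later than the anchor, if there is one. So the small variable lies inside the large one, and ≼ cannot require the opposite.
- If both are small, their values are cores of the same component, so they are nested. Since s is order-reversing along ≼, the order of naming is right, provided that no z in the component has u ≺ z for the anchor u. Such a z would have s(z) = u, as u is not a conflict of the first kind. Then z ≼ u or f(z) is earlier than u, and both are impossible. □

**Theorem 3.6** QRSAT(S) is polynomial for each class S in Table 2.

**Proof:** Correctness follows from Lemmata 3.3 and 3.5. Every round of Normalize except the last removes a variable. There are quadratically many tests, and conflicts are found by graph search. □

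## 4. Classification of Quantified RCC-5

We first show that certain pairs of relations recover the connectives missing from quantified networks.

**Definition 4.1** The *hard pairs* are:

1. {K, N}, where K ∈ {C, CE} and N ∈ {D, O, DO, DE, OE, DOE};
2. {P, DP};
3. {OQE, DE} and {OCE, DE};
4. {OE, DPE};
5. {OE, DCE}.

For ρ ∈ {OCE, O}, a class is *ρ-expressive* if it defines every disjunction of formulae x ρ y and their negations.

**Lemma 4.2**

(a) An OCE-expressive class defines every relation that is first-order definable from R₅. In particular it is O-expressive. An O-expressive class defines every relation that is first-order definable from O and equality.

(b) If S defines x = y ∨ x′ = y′, then the non-empty relations defined by S are closed under disjunction.

**Proof:** (a) We have x ≤ y iff every region meeting x meets y. We have x = y iff x and y cross the same regions. So the formula can be written with ρ alone. Put it in prenex conjunctive normal form and substitute definitions for the clauses.

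(b) F(x̄) ∨ G(ȳ) is equivalent to ∃x̄′, ȳ′ [F(x̄′) ∧ G(ȳ′) ∧ ⋀ᵢ,ⱼ (xᵢ = x′ᵢ ∨ yⱼ = y′ⱼ)]. □

**Lemma 4.3** Hard pairs of type 1 are OCE-expressive.

**Proof:** *Reduction to K = C and N ∈ {O, DO}.* Suppose E ∈ N. We define a relation V that omits E and intersects N. If K = C, take V = C∘N. If K = CE, let V(x, y) be

∀z ∃w, w′ [w CE x ∧ w N y ∧ w′ CE w ∧ w′ N y ∧ w′ N z].

If x = y, then w′ = w = x is forced, and any z > x refutes the formula. If D ∈ N, then V holds for x D y: take w′ fresh and w = x ∪ w′.

If N = OE, then V holds for x O y. Take w = x. For w′, take x if z = x, take x⁺ if z > x, and take x together with a piece of z if z D x. Otherwise take the union of one piece of each cell inside x.

Replacing N by N ∩ V, we may assume N ∈ {D, O, DO}. If N = D, then K∘D intersected with its converse is DO, by (1). So we may assume N ∈ {O, DO}. Then (1) gives ≠, and hence C.

*Defining P.* We use the forcing rule for comparability graphs (Gallai, 1967): if v C w, v C w′ and w N w′, then v is below both w and w′ or above both. Consider

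a C b ∧ ∀x, y ∃c, p, z [a C c ∧ c C p ∧ p C z ∧ z C x ∧ z C y ∧ b N c ∧ a N p ∧ c N z ∧ p N x ∧ p N y].

If b < a, the rule successively gives c < a, c < p, z < p, z < x and z < y. This fails for disjoint x and y. If a < b, take p generic and crossing a, x and y, and put c = (a ∪ p)⁺ and z = (p ∪ x ∪ y)⁺. So the formula defines P, and (1) gives ≰.

*Clauses.* For k ≥ 2, the clause x₁ ≰ y₁ ∨ … ∨ xₖ ≰ yₖ is defined, with indices modulo k, by

∃ā, m̄, n̄ ⋀ᵢ [aᵢ C aᵢ₊₁ ∧ mᵢ C nᵢ ∧ yᵢ < mᵢ ∧ xᵢ ≰ nᵢ ∧ aᵢ < nᵢ ∧ aᵢ₊₁ ≰ mᵢ].

Indeed, xᵢ ≤ yᵢ forces nᵢ < mᵢ and then aᵢ < aᵢ₊₁, which cannot hold for all i. Conversely, suppose by symmetry that xₖ ≰ yₖ. Choose a₁ < … < aₖ outside all xᵢ and yᵢ. Put nᵢ = aᵢ⁺ and mᵢ = (yᵢ ∪ nᵢ)⁺ for i < k. Put mₖ = yₖ⁺ and nₖ = (mₖ ∪ aₖ)⁺.

The required literals are now introduced one at a time. For any formula F, the formula F ∨ x D y is equivalent to ∀u [F ∨ u ≰ x ∨ u ≰ y]. The formula F ∨ x OCE y is equivalent to

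∃p, z [p N x ∧ p N y ∧ z C x ∧ z C y ∧ z C p ∧ (F ∨ p ≰ z)].

Here p ≰ z forces z below p, x and y. If F holds, take p generic and crossing x and y, and z = (p ∪ x ∪ y)⁺. If x meets y, take a piece z of x ∩ y and p = z⁺. □

**Lemma 4.4** The pair {P, DP} is OCE-expressive.

**Proof:** The pair defines D = DP ∩ DQ and OCE = Q∘P. It also defines (x ∪ y) DP m, by ∃n [x < n ∧ y < n ∧ n DP m]. Let Sig(a, b, r, k) be

∃m, r′ [a < m ∧ r < m ∧ (b ∪ r′) DP m ∧ r′ < k ∧ m DP k].

This relation has three properties:

- If Sig holds and a meets b, then b ∪ r′ < m < k, so a ∪ b ∪ r < k.
- Sig holds if a ∪ b ∪ r < k. Take r′ = r and m strictly in between.
- Sig holds if a ∪ r avoids b ∪ k. Take m = (a ∪ r)⁺ and a piece r′ of k.

Hence a D b ∨ a′ D b′ is defined by

∃r, k, k′ [Sig(a, b, r, k) ∧ Sig(a′, b′, r, k′) ∧ k D k′].

If both pairs meet, then r lies in both k and k′. If a D b, take r and k fresh and k′ = (a′ ∪ b′ ∪ r)⁺. The other case is symmetric.

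Next we define Pos(c, d₁, d₂), which says that c meets d₁ or d₂. Writing j = 3 − i, the formula is

∃p₁, p₂, t₁, t₂ ∀u ∃z [z < u ∧ ⋀ᵢ₌₁,₂ (pᵢ < c ∧ tᵢ < dᵢ ∧ Gᵢ)],

where Gᵢ is

∃r, k, k′ [Sig(z, pᵢ, r, k) ∧ k DP c ∧ Sig(u, pⱼ, r, k′) ∧ (k′ ∪ tᵢ) DP k].

Suppose the formula holds, and let u = p₁ ∪ p₂. Then z meets some pᵢ. In Gᵢ we get pᵢ ∪ r < k, and hence k < c. Since u meets pⱼ, also r < k′. Thus tᵢ < k < c, and c meets dᵢ.

Conversely, suppose by symmetry that c meets d₁. Choose a piece t₁ of c ∩ d₁, a piece t₂ of d₂, and disjoint pieces p₁, p₂ of c ∖ (t₁ ∪ t₂). A non-empty part c₀ of c remains outside all four. Given u, let z be a piece of the first non-empty set among u ∖ (p₁ ∪ p₂), u ∩ p₁ and u. Each Gᵢ falls under one of the following cases.

- z avoids pᵢ. Take r and k fresh and k′ = (u ∪ pⱼ ∪ r)⁺.
- i = 1 and z ≤ p₁. Then u ≤ p₁ ∪ p₂. Take r = z and p₁ ∪ p₂ ∪ t₁ < k′ < k < c.
- i = 2 and z ≤ p₂. Then u ≤ p₂. Take r = z and k′ fresh, and let k be p₂ together with a piece of c₀.

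So Pos is defined. The relation Pos(c, d₁, …, dₗ), saying that c meets some dᵢ, is defined inductively by

∃s [s DP c ∧ Pos(c, d₁, s) ∧ Pos(s, d₂, …, dₗ)].

If c avoids d₁, this forces s < c, so c meets another dᵢ. Conversely, take for s a piece of c ∩ dᵢ with i ≥ 2 if possible, and a piece of d₂ otherwise.

The clause ⋁ᵢ xᵢ D yᵢ is now defined by ∃c, s̄ [Pos(c, s̄) ∧ ⋀ᵢ (c D sᵢ ∨ xᵢ D yᵢ)]. To satisfy this, take sᵢ = c for one true literal and the other sᵢ fresh. Finally, F ∨ x OCE y is equivalent to ∃s [Pos(x, y, s) ∧ (F ∨ x D s)]. □

The remaining pairs consist of reflexive relations. For these we pass through the relation

I(x, y, z) ⟺ (x = y → z = x),

which is central in the study of quantified equality constraints (Bodirsky & Chen, 2010). Call a relation Sel(x, y, b) a *selector* if it implies b ∈ {x, y}, and holds for both b = x and b = y whenever x D y.

**Lemma 4.5** Every hard pair of type 3, 4 or 5 defines I and ≠. If it defines a selector, then it defines x = y ∨ x′ = y′.

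**Proof:** Let the pair be R₁, R₂, in the order listed in Definition 4.1. Then O ∈ R₁, D ∈ R₂ and R₁ ∩ R₂ = E. Let J(x, y, w) be w R₁ x ∧ w R₂ y.

If x = y, then J forces w = x. There is always a solution w. If x ≰ y, take w generic, crossing x and avoiding y. If x ≤ y, take w = y for type 3, and w = x otherwise. We claim that I(x, y, z) is defined by

∃x′, y′, w, w₁, w₂ [J(x, y, x′) ∧ J(y, x, y′) ∧ J(y′, x′, w) ∧ J(x′, w, w₁) ∧ J(w, x′, w₂) ∧ w₁ R₁ z ∧ w₂ R₂ z].

If x = y, all five variables equal x, and the formula says z = x. If x ≠ y, one of x′, y′ can be chosen generic after the other has been chosen. In either case y′ ≰ x′. Then choose generic regions as follows: w crosses y′ and avoids x′; w₁ crosses x′ and z and avoids w; and w₂ crosses w and avoids x′ and z. This proves the claim, and ∀z I(x, y, z) defines ≠.

Given a selector, x = y ∨ x′ = y′ is defined by

∃q, b, b′ [Sel(x, q, b) ∧ Sel(x′, q, b′) ∧ b ≠ b′ ∧ I(b, x, y) ∧ I(b′, x′, y′)].

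Since b and b′ are not both q, the formula implies the disjunction. If x = y, take q fresh, b = x and b′ = q. The other case is symmetric. □

**Lemma 4.6** Hard pairs of types 3 and 4 are OCE-expressive.

**Proof:** For type 3, note that when x ≤ u, J(x, u, w) holds iff w = u. Consider

b DE x ∧ b DE y ∧ ∀u ∃w, w′, e [J(x, u, w) ∧ J(y, u, w′) ∧ I(w, w′, e) ∧ e R₁ b].

The choice u = x ∪ y forces e = u. So b meets x or y, and therefore equals one of them. Conversely, let x D y and b ∈ {x, y}. If x ∪ y ≤ u, take w = w′ = e = u. Otherwise one of w, w′ can be chosen generic, so that w ≠ w′, and we take e = b.

The formula is thus a selector, and Lemmata 4.5 and 4.2(b) give disjunctions. Since OCE = R₁ ∪ R₁˘ and D = DE ∩ DOC, the pair is OCE-expressive.

For type 4 we have DP = DPE ∩ DOC, so by Lemma 4.4 it suffices to define P. Consider

∀u ∃z, e, w [z OE x ∧ z DPE u ∧ z DPE y ∧ I(z, x, e) ∧ w OE u ∧ w DPE e ∧ w DPE y].

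Suppose this holds. The choice u = x forces z = x, so x DPE y. If x = y, then z = x is always forced, and any u crossing x refutes the formula.

If x D y, take u = x ∪ y. A region z crossing x would lie inside u, hence meet y, and hence lie inside y, which is absurd. So z = e = x. Now w meets x or y and so lies inside one of them, contrary to w OE u. Therefore x < y.

Conversely, let x < y and let u be given. If u ∩ y is x or y ∖ x, take z = e = x. Otherwise u or its complement meets both x and y ∖ x. Let z be the union of a piece of each of these two intersections, and let e be fresh. In both cases take w = u if u ≤ y. If u ≰ y, take w generic, crossing u and avoiding y and e. □

The last pair needs a different picture. Adjoin complements to the space, obtaining an atomless Boolean algebra. A *split* is a partition of its top element into two non-empty *sides*. Exactly one side of each split is a region, so we may identify regions with splits. Two splits cross iff each side of one meets each side of the other. Otherwise they are *compatible*, as in the theory of trees (Buneman, 1971). We write x ∥ y for compatibility, which is the relation DCE. The relations O, OE, DC and DCE do not depend on which side is the region.

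If x DC y, the top is partitioned into three non-empty *parts* X, M, Y, where X is a side of x and Y is a side of y. The split with side M is the *middle* of x and y. A split is *between* x and y if it has a side B with X ⊊ B ⊊ X ∪ M.

A split compatible with both x and y either has a side inside one of the three parts or is between x and y, and not both. Indeed, if it has no side inside X or Y, then it has a side inside M ∪ Y and a side inside X ∪ M. If these coincide, they lie inside M. If not, the split is between x and y.

**Lemma 4.7** The pair {OE, DCE} defines betweenness and is O-expressive.

**Proof:** By Lemma 4.5 we have I, ≠, O and DC. We construct four formulae. Whenever x DC y, the parts are called X, M and Y.

*Step 1.* Say that u *separates* X from M if they lie in different sides of u. In that case the following holds:

(∗) If z crosses x and z ∥ u, then z has a side Z that avoids M and meets both X and Y.

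To see this, take a side Z of z contained in a side of u. It meets X, so it avoids M. It also meets the complement of X, so it meets Y.

Let Copy(x, y, u, e) be

∃z, g [z OE x ∧ z ∥ u ∧ z ∥ y ∧ z ∥ g ∧ g O y ∧ g ∥ x ∧ I(z, x, e)].

For x DC y, we claim that this says e = x if u separates X from M, and holds for all e otherwise.

If there is no separation, some side of u meets both X and M. Let z have as a side the union of a piece of each of these two intersections. Then z ≠ x. If there is separation, take z = x. In both cases, let g have as a side the union of a piece of Y and a piece of M outside the chosen side of z.

It remains to exclude z ≠ x when u separates X from M. Take Z from (∗). Since z ∥ y, we have Y ⊆ Z. Some side G of g lies in a side of x. As g crosses y, G meets Y, so G avoids X. Hence G meets M and omits part of Y. But then z crosses g, as witnessed by Y ∩ G, Y ∖ G, G ∩ M and X ∖ Z.

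*Step 2.* Let NB(x, b, y) be the conjunction of x DC y, b ∥ x, b ∥ y and

∀u ∃e, e′, z, z′, h, h′ [Copy(x, y, u, e) ∧ z OE e ∧ z ∥ u ∧ z ∥ b
  ∧ Copy(y, x, u, e′) ∧ z′ OE e′ ∧ z′ ∥ u ∧ z′ ∥ b
  ∧ I(z, x, h) ∧ I(z′, y, h′) ∧ h OE h′].

Assume the first three conjuncts. The last line can then be satisfied iff z ≠ x or z′ ≠ y. We claim that NB holds iff b is not between x and y.

If b is between them, let u be the middle, so that e = x and e′ = y. By (∗), a split z that crosses x and is compatible with u crosses b. Thus z = x, and likewise z′ = y, so the formula fails.

Suppose b is not between them. If u separates X from M, the first line is satisfied by e = z = x. Otherwise it is satisfied by e = z ≠ x, with a piece of some cell as a side. The second line is symmetric. So we are done unless u separates both X and Y from M, that is, unless u is the middle.

In that case, if b = y, let z have as a side Y together with a piece of X. If b = x, choose z′ symmetrically. Otherwise b has a side B inside one part, with B ≠ X, Y. Let z have as a side the union of a piece of X ∖ B and a piece of Y ∖ B. This proves the claim.

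*Step 3.* Let Btw(x, y, t) be the conjunction of NB(x, t, y), NB(y, x, t), Copy(x, y, t, y) and

∀u ∃e, e′, w [Copy(x, y, u, e) ∧ Copy(y, x, u, e′) ∧ w OE u ∧ NB(e, w, t) ∧ NB(e′, w, t)].

The first conjunct says that x DC y and that t has a side T inside X, M or Y. The second excludes T = Y and T ⊊ X. The third excludes T = X and T = M. Together they say that T ⊊ M or T ⊊ Y. The latter means that y is between x and t, and we claim that the fourth conjunct selects exactly this case.

If T ⊊ M, let u be the middle of x and y, so that e = x and e′ = y. Suppose w has no side inside X, Y or T. By Step 2, it has a side avoiding X ∪ T and a side avoiding Y ∪ T. Both avoid T, so they coincide and lie inside M ∖ T. Thus in every case w has a side properly inside a side of u, contrary to w OE u.

If T ⊊ Y and u is the middle, take e = x, e′ = y and w = u. For any other u, at most one of e, e′ is forced, so we may take e = e′ ∈ {x, y}. Consider the three parts determined by e and t. If both sides of u meet one part, let w have as a side the union of a piece of each of these two intersections. Otherwise some side of u is a single part, and we take w = u. So Btw defines betweenness.

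*Step 4.* Consider

∃m, n [Btw(m, x, y) ∧ Btw(x, y, n) ∧ Btw(m, b, n) ∧ NB(m, b, x) ∧ NB(x, b, y) ∧ NB(y, b, n)].

The first two conjuncts give a chain L ⊊ X ⊊ X ∪ M ⊊ L′ of sides of m, x, y and n. By the third, b has a side B with L ⊊ B ⊊ L′. Since b is compatible with x and y, B is comparable with X and with X ∪ M. The last three conjuncts exclude the three open intervals of the chain, so b ∈ {x, y}. Conversely, both values satisfy the formula whenever x DC y.

The formula is therefore a selector. Since O and its complement DCE are defined, Lemmata 4.5 and 4.2(b) complete the proof. □

**Theorem 4.8** If S defines both relations of a hard pair, then QRSAT(S) is AEXP(poly)-complete.

**Proof:** Membership is Lemma 2.3. By the preceding lemmata S is O-expressive.

Fix any x DC y. The non-empty elements Z ⊆ X correspond bijectively to the splits z with z = x or Btw(z, x, y). Under this correspondence, Z ⊊ Z′ iff Btw(z, z′, y). Letting y represent ∅, we obtain the order of the atomless Boolean algebra below X. All of this is expressed by fixed first-order formulae over O and equality. The Boolean operations are definable from the order, and terms can be unnested in polynomial time. By Theorem 2.4, the first-order theory of O and equality is AEXP(poly)-hard.

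Take a prenex sentence of that language. For each subformula ψ of its matrix, add two innermost existential variables, whose equality is to represent the truth of ψ. Add constraints stating that each such pair has the right value for its atom or connective, and that the pair for the whole matrix is equal. Only finitely many relations are needed, and S defines them all by Lemma 4.2(a). Substituting the fixed definitions and moving quantifiers to the front gives an equivalent instance of QRSAT(S) in polynomial time. □

We are ready for the classification.

**Theorem 4.9** Let the variables range over the regions of a space, and let S ⊆ R₅. Then QRSAT(S) is polynomial iff S is contained in A₂₃, A₁₉, A₁₇, B₁₇ or R₅¹⁴. Otherwise it is AEXP(poly)-complete. In that case it is in neither NP nor co-NP, and for some ε > 0 it cannot be solved in deterministic time O(2^(n^ε)).

**Proof:** *if:* This is Theorem 3.6.

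*only-if:* AEXP(poly) contains NEXPTIME and its complement class, so the lower bounds follow from completeness by the time hierarchy theorems. Let S′ ⊇ S consist of the RCC-5 relations defined by S. By Theorem 4.8, it suffices to show that if S′ contains no hard pair, then it lies in one of the five classes.

*Case 1: S′ contains C or CE.* A relation R ∉ R₅¹⁴ contains D or O, but not both P and Q. Then R ∩ R˘ completes a hard pair of type 1. So S′ ⊆ R₅¹⁴.

*Case 2: S′ contains P or PE, but neither C nor CE.* By (1), OCE ∈ S′. Suppose R ∈ S′ ∖ A₂₃. Since R ∩ OCE is neither C nor CE, R is DE, DPE or DP, up to converse. In the first two cases R ∩ R˘ = DE, which gives a pair of type 3. In the last, R ∩ OCE = P, which gives the pair of type 2. So S′ ⊆ A₂₃.

*Case 3: every member of S′ other than ⊥ and E contains D or O.* An O-type member and a D-type member cannot both contain P, as their intersection would violate the case assumption. By closure under converse, one of the following holds.

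- All O-type members are among O and OE. If OE ∉ S′, then S′ ⊆ A₁₉. If OE ∈ S′, types 4 and 5 exclude DPE, DQE and DCE, so S′ ⊆ A₁₇.
- All D-type members are among D and DE. If DE ∉ S′, then S′ ⊆ A₂₃. If DE ∈ S′, type 3 excludes OPE, OQE and OCE, so S′ ⊆ B₁₇. □

The five classes are pairwise incomparable, so each is maximal. Adding definable relations preserves tractability, so each is also closed under composition and is a subalgebra.

The proof also determines the expressive power of the intractable classes.

**Corollary 4.10** Suppose S is contained in none of the five classes. Then S defines every relation that is first-order definable from O and equality. Unless S ⊆ {⊥, E, O, OE, DC, DCE, DOC, ⊤}, it defines every relation that is first-order definable from R₅.

**Proof:** S defines a hard pair, so Lemma 4.2(a) gives the first statement. It also gives the second, unless the pair is of type 5. In that case take R ∈ S outside the displayed set. Then R ∩ DC is a non-empty proper subset of DC.

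If it omits D, its union with its converse is C. If it contains D, its intersection with its converse is D. Then ∃t [t D y ∧ Btw(x, y, t)] defines x < y, and we again obtain C as a union. So S defines the pair {C, O} of type 1. □

## 5. Discussion

Universal quantifiers change the tractability borderline considerably. Of the four maximal tractable subalgebras for satisfiability, only R₅¹⁴ remains tractable. The other three all contain the two relations {PO, EQ} and {DR, PP, EQ}. By Corollary 4.10, these two suffice to define every first-order property of regions expressible in RCC-5.

In particular this applies to R₅¹⁷, which consists of ⊥ and the relations containing EQ. Its satisfiability problem is trivial, and Jonsson and Drakengren (1997) gave it as an example of a useless class. With quantifiers it is as expressive as the full calculus. On the positive side, A₂₃ is the unique maximal tractable class containing all basic relations, and it retains 23 of the 32 relations.

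The results rest on two features of the problem. First, the regions must form a space. We make no claim about connected regions, or about all non-empty subsets of a fixed set. The latter domain is equivalent to a space for satisfiability when the set is infinite, but a universal quantifier can select an atom or the whole set. Second, the quantifier prefix is unrestricted. Classifications for other domains and for a bounded number of alternations are natural next steps, as is the corresponding problem for RCC-8.

## 6. Conclusions

We have determined the complexity of quantified constraint satisfaction for every subclass of RCC-5, over atomless algebras of regions with no greatest element. Five subalgebras and their subsets are polynomial. All other subclasses are as hard as the full first-order theory and are provably intractable.
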